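# A Recursive Projection Method for the Minimum Eigenvalue of a Symmetric Positive Definite Toeplitz Matrix: $b$ Bits in $n^{1+o(1)}\log b$ Exact Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic projection method which encloses the minimum eigenvalue of any real symmetric positive definite Toeplitz matrix of order $n$ with relative error $2^{-b}$ in $n^{1+o(1)}\log b$ operations of exact real arithmetic. The bound does not depend on gaps, multiplicities or the condition number. In place of the eventual cubic convergence proved by Mackens and Voss, we obtain the relative error bound $2^{-3^p}$ for every step $p$ and every matrix, at an amortized cost of $n^{1+o(1)}$ per step. The operation count is asymptotic, and rounding errors are not treated.

**Keywords.** Toeplitz matrix, eigenvalue problem, projection method, displacement rank, arithmetic complexity

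## 1 Introduction

This paper concerns the cost of computing the smallest eigenvalue $\lambda_1$ of a real symmetric positive definite Toeplitz matrix $T$ of order $n\ge2$ to $b$ bits. The problem arises in signal processing, where Pisarenko's method [19] recovers frequencies from the corresponding eigenvector.

Cybenko and Van Loan [5] located $\lambda_1$ by bisection and refined it by Newton's method. Mackens and Voss replaced the Newton step by rational interpolation [12] and then by projection [13], for which they proved global and cubic convergence. Related schemes are due to Mastronardi and Boley [14], Voss [22] and Melman [15]. The fast convergence of such iterations is local. The theorem of [13] assumes a gap between $\lambda_1$ and the spectrum of the leading block of order $n-1$, and it bounds neither the length of the initial phase nor the error constant.

The available bounds that do not involve gaps are of two kinds.

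- Some are almost linear in $n$ but at least linear in $b$. Bisection with a superfast solver [1] takes $O(bn\log^2n)$ operations. The black box method of Louis and Vempala [11] and methods based on hierarchical approximation [20] also belong here.
- Others are logarithmic in $b$ but use the characteristic polynomial. Up to logarithmic factors this costs $n^2$ operations (cf. Pan, Chen and Zheng [18]), or $n^{2-1/\omega}$ for generic $T$ by Karpman et al. [10], where $\omega$ is the exponent of matrix multiplication.

We know of no published bound that is almost linear in $n$ and sublinear in $b$ for all $T$. Let logarithms be to base 2, and put
$$\Phi(x):=2^{6\sqrt{\log x}}=x^{o(1)} .$$
Our main result (Theorem 7) is that for every $T$ and every $b\ge\max\{2,\log n\}$, relative error $2^{-b}$ is reached in
$$O\big(n\log^2n\cdot\Phi(\min\{n,b\})\cdot\log b\big)\tag{1}$$
operations. Thus the cost of $b$ bisection steps is replaced by that of $b^{o(1)}$ steps. If $\log b\le n^{1-c}$ with fixed $c>0$, the whole computation is asymptotically cheaper than one step of [13] with Durbin's algorithm. We count exact real arithmetic operations and comparisons, with the constants of the fast Fourier transform available. The gain over bisection appears only for very large $b$.

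The method rests on the following observation. At a given accuracy, a leading block whose smallest eigenvalue is far above $\lambda_1$ can be condensed. The rows following a leading block whose smallest eigenvalue is very close to $\lambda_1$ can be dropped. Only a window of indices in between matters, and this window moves forward as the accuracy grows. We project onto it and solve the projected problem recursively.

The tools are known: condensation [6], [21], displacement generators [9], and divide and conquer elimination [3], [16] in its compression-free form [4], [8]. Searching for the exponent of a distance is a familiar device for clustered polynomial roots (cf. [2]). The new parts are the choice of the windows and the bound on their total size.

Section 2 recalls the method of [13], and Section 3 estimates the error of projecting onto a window. Section 4 describes and analyses the recursive method. Section 5 implements it with generators and proves (1). Section 6 treats the final phase when there is a gap, and Section 7 contains concluding remarks.

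## 2 Bisection and the method of Mackens and Voss

Normalize the diagonal and write
$$T=\begin{pmatrix}1&t^T\\ t&T_{n-1}\end{pmatrix}.$$
Let $\omega_1\ge\lambda_1$ be the smallest eigenvalue of $T_{n-1}$. The model algorithm of [13] projects $T$ onto the span of vectors $(T-\mu_jI)^{-1}e^1$ and takes the smallest Ritz value as the next shift. It bisects when a shift exceeds $\omega_1$. Each step solves one Yule-Walker system. Theorems 4 and 5 of [13] state that, if $\lambda_1<\omega_1$, the shifts converge to $\lambda_1$ and eventually satisfy
$$0\le\mu_{j+1}-\lambda_1\le C(\mu_j-\lambda_1)^3$$
with a constant $C$ that may depend on $T$.

This method sees $T$ only through shifted solves and inertia information. A standard adversary argument shows that, for general symmetric matrices, such information cannot give a uniformly fast deterministic method for the *smallest* eigenvalue.

**Lemma 1:** *Suppose a deterministic method accesses a symmetric matrix $A$ of order $n\ge2$ by $N<n$ queries $(\mu,x)$. Each query returns the inertia of $A-\mu I$ and, if it exists, $(A-\mu I)^{-1}x$. Then for some $A$ with spectrum in $(0,2]$ the error in the smallest eigenvalue is at least $2^{-N-2}$.*

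**Proof:** Answer as for $A=2I-(2-\lambda)zz^T$, where $z$ is a unit vector orthogonal to all queried vectors and is chosen at the end. A solve then returns $x/(2-\mu)$. Keep an open interval of admissible $\lambda$, initially $(0,1)$. When a shift divides it, report the inertia that preserves the longer part. The final interval has length at least $2^{-N}$, and all its points are consistent with the answers. ∎

We shall therefore use the Toeplitz structure for more than solving systems quickly.

Since projection leads to generalized eigenvalue problems, we work with *pencils* $(A,B)$ of real symmetric matrices of order $s$, with $B$ positive definite. Let $\sigma_j$ be the smallest eigenvalue of the leading subpencil of order $j$. By Rayleigh's principle,
$$\sigma_0:=\infty>\sigma_1\ge\dots\ge\sigma_s=:\lambda .$$
Define
$$\operatorname{ind}(\mu):=\#\{j\ge1:\sigma_j>\mu\}.$$
This is the order of the largest positive definite leading block of $A-\mu B$. One evaluation of $\operatorname{ind}$ is called a *test*. In particular, a test decides whether $\lambda>\mu$. An *enclosure* is an interval $(\ell,u]$ containing $\lambda$. A bisection step halves its width by one test.

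## 3 Condensation and projection onto a window

Let $0\le m<m+r\le s$ and $\mu<\sigma_m$. Partition the leading block of order $m+r$ of $M:=A-\mu B$ into blocks $M_{ij}$, with $M_{11}$ of order $m$. Put
$$Q:=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ I_r\\ 0\end{pmatrix}\in\mathbb R^{s\times r},\qquad (\hat A,\hat B):=(Q^TAQ,\;Q^TBQ).\tag{2}$$
We call $(\hat A,\hat B)$ the *projected pencil* with offset $m$, window $r$ and shift $\mu$. For $(T,I)$ and $\mu<\lambda_1$, the range of $Q$ is spanned by $r$ consecutive vectors of Durbin's recursion. For $m=n-1$ and $r=1$ we get, up to scaling and reversal, the vector used in [13].

The following estimate is of a type that is classical for condensation (cf. [21]).

**Lemma 2:** *Let $\theta$ be the smallest eigenvalue of $(\hat A,\hat B)$, and let $\sigma:=\sigma_{m+r}$. Then $\theta\ge\sigma$, with equality if $m=0$. If $m\ge1$ and $\sigma<\sigma_m$, then*
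$$\theta-\sigma\le\frac{(\sigma-\mu)^2}{\sigma_m-\sigma}.$$

**Proof:** We may assume $s=m+r$. The first assertion is clear from Rayleigh's principle.

For the second, let $D:=A-\sigma B$. Then $D_{11}\succeq(\sigma_m-\sigma)B_{11}\succ0$. Hence a nonzero null vector $x$ of $D$ has a nonzero second block $x_2$. Write $z:=Qx_2=x+\binom y0$, and let $p$ be the first block of $Bz$.

The first block of $Mz$ vanishes, and $D=M-(\sigma-\mu)B$. Therefore $D_{11}y=-(\sigma-\mu)p$, and
$$z^TDz=y^TD_{11}y=(\sigma-\mu)^2p^TD_{11}^{-1}p\le\frac{(\sigma-\mu)^2}{\sigma_m-\sigma}\,p^TB_{11}^{-1}p .$$
Moreover,
$$z^TBz=p^TB_{11}^{-1}p+x_2^T(B_{22}-B_{21}B_{11}^{-1}B_{12})x_2\ge p^TB_{11}^{-1}p .$$
Since $\theta-\sigma\le z^TDz/z^TBz$, the estimate follows. ∎

## 4 A model projection method of uniform convergence

Fix an integer $k\ge1$, and put
$$K:=2^k,\qquad \rho_j:=2^{-2^j}\quad(j\ge0).$$
The numbers $\rho_j$ are tabulated once by repeated squaring.

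The procedure $\operatorname{refine}(A,B,\ell,u,q)$ receives an enclosure $(\ell,u]$ and an integer $q\ge1$. It is to return an enclosure $(\ell',u']$ with
$$u'\le u,\qquad u'-\ell'\le\rho_q(u-\ell).\tag{3}$$

There are two base cases. If $s=1$, one division gives $\lambda$, and we return $(\lambda-\rho_q(u-\ell),\lambda]$. If $s\ge2$ and $q\le k+2$, we perform $2^q\le4K$ bisection steps.

Otherwise, let $R$ and $r_0$ be the largest powers of 2 not exceeding $\max\{1,s/K\}$ and $\max\{1,s/(Kq)\}$, respectively. Set $\nu:=0$. Repeat the following *phase* on the current enclosure $(\ell,u]$ until its width is at most $\rho_q$ times the initial width.

**(i)** Set
$$\delta:=u-\ell,\quad j:=\min\{2+\lfloor\nu/2\rfloor,\;q-k-1\},\quad\rho:=\rho_j,\quad m:=\operatorname{ind}(u+4\delta/\rho).$$
We call $j$ the *level* of the phase. Note that $\rho\le1/16$ and $m<s$.

**(ii)** For $r=r_0,2r_0,4r_0,\dots,R$, perform the following *trial*.

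- Form the projected pencil with offset $m$, window $\min\{r,s-m\}$ and shift $\ell$. Its smallest eigenvalue satisfies $\theta\ge\lambda>\ell$.
- Test whether $\theta>u$. If so, put $v:=u$. Otherwise let $v$ be the right endpoint returned by $\operatorname{refine}(\hat A,\hat B,\ell,u,j+1)$.
- Test whether $\lambda>v-\rho\delta$. If so, replace the enclosure by $(v-\rho\delta,v]$, increase $\nu$ by 1, and end the phase, which is called *successful*. Otherwise the trial *fails*.

**(iii)** If all trials fail, the phase is *unsuccessful*. Keep the last $v$ and set $\delta':=\delta$. For $h=j-1,\dots,0$, test whether $\lambda>v-\rho_h\delta'$, and if so replace $\delta'$ by $\rho_h\delta'$. Then take $(v-\delta',v]$ as the enclosure, perform nine bisection steps, and set $\nu:=0$.

The next lemma shows that a failed trial still gives useful information.

**Lemma 3:** *Assume that the recursive calls satisfy (3). Then $\lambda\le v\le u$ in every trial. If the trial with parameter $r$ fails, then $m+r<s$ and*
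$$\sigma_{m+r}-\lambda\ge\tfrac12(v-\lambda)\ge\tfrac12\rho\delta .\tag{4}$$
*After the loop in step (iii) we have $\delta'/2\le v-\lambda<\delta'\le\delta$, and hence*
$$\sigma_{m+R}-\lambda\ge\delta'/4.\tag{5}$$

**Proof:** Both definitions of $v$ give $\lambda\le v\le u$ and $v\le\theta+\rho^2\delta$. Let $\sigma:=\sigma_{\min\{m+r,s\}}$. We claim that
$$v\le\sigma+\rho\delta/2 .$$
This is clear if $\sigma>u$. Otherwise $0<\sigma-\ell\le\delta$ and $\sigma_m-\sigma>4\delta/\rho$. Lemma 2 then gives $\theta\le\sigma+\rho\delta/4$, and the claim follows from $\rho\le1/16$.

If the trial fails, $d:=v-\lambda$ satisfies $\rho\delta\le d<\delta$. So $\sigma-\lambda\ge d-\rho\delta/2\ge d/2>0$. This proves $m+r<s$ and (4).

In step (iii), the inequalities $\rho_{h+1}\delta'\le d<\delta'$ hold before the test with index $h$. Indeed, they hold for $h=j-1$. Since $\rho_{h+1}=\rho_h^2$, either outcome of the test leaves $\rho_h\delta'\le d<\delta'$. At the end $\rho_0=1/2$ gives the stated bounds on $d$, and (4) gives (5). ∎

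**Theorem 4:** *The procedure terminates and returns an enclosure satisfying (3). Apart from the work inside its recursive calls, a call of order $s$ performs $O(Kq)$ tests and forms $O(Kq)$ projected pencils. Those of order at least 2 have order at most $s/K$, and their orders add up to at most $20s$.*

**Proof:** We use induction on $q$. The base cases are clear, and recursive calls have parameter $j+1\le q-k$. By Lemma 3, each phase produces an enclosure, does not increase $u$, and divides the width by at least 16. This proves termination and (3).

For phase $i$, let $u_i,\delta_i,\rho^{(i)},m_i$ be the values in step (i). Let $w_i$ be the largest $r$ whose trial fails, with $w_i:=0$ if there is none. Then $m_i+w_i<s$.

*The offsets increase.* Put $g_i:=5\delta_i/\rho^{(i)}$. Since $u_i+4\delta_i/\rho^{(i)}<\lambda+g_i$, we have
$$\sigma_h-\lambda\ge g_i\quad\Longrightarrow\quad m_i\ge h.\tag{6}$$
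If phase $i$ is successful, then $\delta_{i+1}=\rho^{(i)}\delta_i$ and $\rho^{(i+1)}\ge(\rho^{(i)})^2$, so $g_{i+1}\le g_i$. If it is unsuccessful, then $\delta_{i+1}=\delta'/512$ and $\rho^{(i+1)}=1/16$, so
$$g_{i+1}\le\delta'/4\le\delta_i/4\le g_i.\tag{7}$$
Thus the points $u_i+\frac45g_i$ tested in step (i) do not increase, and $m_1\le m_2\le\cdots$.

*Failed windows are left behind.* We claim that, whenever the phases concerned exist,
$$m_{i+1}\ge m_i+R\quad\text{if phase $i$ is unsuccessful},\qquad m_{i+4}\ge m_i+w_i\quad\text{always}.\tag{8}$$
The first inequality follows from (5), (7) and (6). By monotonicity, it remains to prove the second for a successful phase with $w_i>0$. In this case (4) gives $\sigma_{m_i+w_i}-\lambda\ge\delta_{i+1}/2$. By (6) it suffices to show $g_{i+4}\le\delta_{i+1}/2$.

If one of the phases $i+1,i+2,i+3$ is unsuccessful, (7) and monotonicity give $g_{i+4}\le\delta_{i+1}/4$. Otherwise the level rises by at most one in any two of these phases. Hence $\rho^{(i+4)}\ge(\rho^{(i+2)})^2\ge\rho^{(i+2)}\rho^{(i+3)}$, and
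$$g_{i+4}=5\delta_{i+1}\frac{\rho^{(i+1)}\rho^{(i+2)}\rho^{(i+3)}}{\rho^{(i+4)}}\le\frac5{16}\delta_{i+1}.$$
This proves (8). Summing over each residue class of $i$ modulo 4, we obtain
$$\sum_iw_i\le4s.\tag{9}$$

*The number of phases.* By (8) and $m_i+w_i<s$, there are fewer than $s/R\le2K$ unsuccessful phases. They divide the successful phases into at most $2K$ runs. In a run, each of the levels $2,\dots,q-k-2$ occurs at most twice. The top level $q-k-1$ occurs in at most $2K$ successful phases altogether, because $\rho_{q-k-1}^{2K}=\rho_q$. So the number of phases is at most
$$2K+2K+4K(q-k-3)\le4Kq .$$

*The number and size of the trials.* In phase $i$, the parameters $r$ of all trials after the first add up to at most $4w_i$. By (9), their sum over all phases is at most $16s$. Each is at least $2r_0\ge s/(Kq)$, so there are at most $16Kq$ such trials.

There are at most $4Kq$ first trials. If $r_0=1$, their pencils have order 1. Otherwise $r_0\le s/(Kq)$, and their orders add up to at most $4s$. This gives the bound $20s$. A projected pencil of order at least 2 occurs only if $R\ge2$, and then its order is at most $R\le s/K$.

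Finally, step (i) uses one test, a trial uses two, and step (iii) uses at most $q+9$. The total is $O(Kq)$. ∎

## 5 An implementation with displacement generators

Let $Z$ be the lower shift matrix and $E$ the reversal matrix. Let $F$ be the lower triangular Toeplitz matrix with $1/2$ on the diagonal and $1$ below it. Their orders will be clear from the context. Define
$$\Delta(M):=FM+MF^T .$$
From $(I-Z)F=(I+Z)/2$ we get
$$(I-Z)\Delta(M)(I-Z)^T=M-ZMZ^T.\tag{10}$$
In particular, $\Delta$ is invertible.

A *generator of length $\alpha$* for a symmetric $M$ is a pair $(G,J)$ with $G\in\mathbb R^{s\times\alpha}$, $J=J^T$ and $\Delta(M)=GJG^T$. With $H:=(I-Z)G$, equation (10) gives
$$M=\sum_{i=1}^\alpha L(HJe^i)\,L(He^i)^T,\tag{11}$$
where $L(a)$ is the lower triangular Toeplitz matrix with first column $a$. So $M$, or any of its blocks, can be applied to $\alpha$ vectors in $O(\alpha^2s\log2s)$ operations.

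A generator of a pencil is a triple $(G,J_A,J_B)$ such that $(G,J_A)$ generates $A$ and $(G,J_B)$ generates $B$. Let $T$ have first column $(t_0,\dots,t_{n-1})^T$, and put $a:=(t_0/2,t_1,\dots,t_{n-1})^T$. By (10), the pencil $(T,I)$ has the generator
$$G=(I-Z)^{-1}(e^1,a),\qquad J_A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J_B=\begin{pmatrix}1&0\\0&0\end{pmatrix}.\tag{12}$$

Part (i) of the next lemma is the known superfast elimination [3], [4], [8], [16]. We include the proof because we need its formulas.

**Lemma 5:** *Given a generator of length $\alpha$ of a pencil of order $s$, each of the following can be computed in $O(\alpha^2s\log^22s)$ operations:*

*(i) $\operatorname{ind}(\mu)$ and, if $M=A-\mu B$ is positive definite, $X:=M^{-1}G$ and a generator of $EM^{-1}E$;*

*(ii) a generator of length at most $2\alpha$ of the projected pencil (2).*

**Proof:** Put $J:=J_A-\mu J_B$, and partition $G$ into row blocks $G_1,G_2$ conformally with $M$. We use three facts.

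First, $(G_1,J)$ generates $M_{11}$, because $F$ is lower triangular.

Second, if $M$ is nonsingular, then $M^{-1}F+F^TM^{-1}=XJX^T$. Since $EF^TE=F$,
$$\Delta(EM^{-1}E)=(EX)J(EX)^T.\tag{13}$$

Third, let $M_{11}$ be positive definite, let $Q$ be as in (2) with $m+r=s$, and let $S:=Q^TMQ$ be the Schur complement. From $MQ=\binom0S$ we get $Q^TFMQ=FS$. Therefore
$$\Delta(S)=YJY^T,\qquad Y:=Q^TG=G_2-M_{21}X_1,\qquad X_1:=M_{11}^{-1}G_1.\tag{14}$$

(i) The case $s=1$ is immediate. Otherwise take $m=\lfloor s/2\rfloor$ and treat $M_{11}$ recursively. If it is not positive definite, the index has been found. If it is, compute $Y$ and treat $S$ recursively. The index of $M$ is $m$ plus that of $S$. If $S$ is positive definite too, then
$$X=\binom{X_1}{0}+Q\,S^{-1}Y .$$
Here $S^{-1}Y$ comes from the second recursive call, and $M_{11}^{-1}$ is applied by (13) and (11). The work outside the two calls is $O(\alpha^2s\log2s)$, which gives the bound.

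(ii) By the first fact we may assume $s=m+r$ and $m\ge1$. Regard (14) as an identity in $\mu$, and differentiate. The last $r$ rows of $Q'$ and the first $m$ rows of $MQ$ vanish, so $S'=-Q^TBQ=-\hat B$. Also $J'=-J_B$ and
$$Y'=B_{21}X_1-M_{21}M_{11}^{-1}B_{11}X_1 ,$$
which is computable within the bound by (i). Hence
$$\Delta(\hat B)=YJ_BY^T-Y'JY^T-YJY'^T .$$
Together with $\hat A=S+\mu\hat B$, this yields the generator
$$\hat G=(Y,Y'),\qquad \hat J_A=\begin{pmatrix}J_A&-\mu J\\-\mu J&0\end{pmatrix},\qquad \hat J_B=\begin{pmatrix}J_B&-J\\-J&0\end{pmatrix}.\qquad∎$$

**Theorem 6:** *Let a pencil of order $n\ge2$ be given by a generator of length $\alpha$, together with an enclosure of its smallest eigenvalue. For every integer $b\ge2$, the width of the enclosure can be reduced by the factor $2^{-b}$ in*
$$O\big(\alpha^2n\log^2n\cdot\Phi(\min\{n,b\})\cdot\log b\big)$$
*operations. The implied constant is absolute.*

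**Proof:** Run $\operatorname{refine}$ with
$$q:=\lceil\log b\rceil,\qquad N:=\min\{q,\log n\},\qquad k:=\lceil3\sqrt N\rceil .$$
Charge each call of order 1 to the trial that made it. Consider the remaining calls at depth $h$ of the recursion, the first call having depth 0.

Their accuracy parameters are at most $q-hk$. By Theorem 4 their orders are at most $n/K^h$ and add up to at most $20^hn$. In particular $h\le N/k$. By Lemma 5 their generators have length at most $2^h\alpha$. So the work at depth $h$ is
$$O\big(Kq\cdot80^h\alpha^2n\log^2n\big).$$
The sum over $h$ is geometric, and
$$K\cdot80^{N/k}\le2^{3\sqrt N+1}\,2^{7\sqrt N/3}\le2^{6\sqrt N+1}.$$
Since $\sqrt N\le\sqrt{\log\min\{n,b\}}+1$, the bound follows. ∎

We now come to the main result.

**Theorem 7:** *Let $T$ be any real symmetric positive definite Toeplitz matrix of order $n\ge2$. Operations are exact, and all implied constants and $o(1)$ terms are independent of $T$, $b$ and $p$.*

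*(i) For every integer $b\ge\max\{2,\log n\}$ one can compute, within the operation count (1), numbers $\ell,u$ and a vector $x\ne0$ with*
$$\ell<\lambda_1\le\frac{x^TTx}{x^Tx}\le u,\qquad u-\ell\le2^{-b}\lambda_1 .$$

*(ii) One can compute a sequence $\mu_1,\mu_2,\dots$ with*
$$0\le\mu_p-\lambda_1\le2^{-3^p}\lambda_1\qquad\text{for all }p\ge1,$$
*whose first $p$ members together cost at most $p\,n^{1+o(1)}$ operations.*

**Proof:** (i) By (12) and Lemma 5 we obtain a generator of $ET^{-1}E$. Formula (11) then gives its trace in $O(n)$ operations, because
$$\operatorname{trace}L(y)L(z)^T=\sum_h(n-h+1)y_hz_h .$$
Put $\tau:=1/\operatorname{trace}T^{-1}$. Then $\tau<\lambda_1\le n\tau$. Apply Theorem 6 to this enclosure, with $b+\lceil\log n\rceil\le2b$ in place of $b$. The resulting enclosure $(\ell,u]$ has width at most $2^{-b}\tau$, and the cost is (1).

Let $m:=\operatorname{ind}(u)<n$, and let $x$ be the vector (2) with offset $m$, window 1 and shift $u$. It is computed by Lemma 5(i). The number $x^T(T-uI)x$ is the first nonpositive pivot of $T-uI$. So the Rayleigh quotient of $x$ is at most $u$.

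(ii) Apply (i) with $b=3^{2^i}+\lceil\log n\rceil$ for $i=0,1,2,\dots$. Let $\mu_p$ be the value $u$ from the first run with $2^i\ge p$. Run $i$ costs at most $2^in^{1+o(1)}$ operations, and these costs form a geometric series. ∎

## 6 The final phase in the presence of a gap

Under the hypothesis $\lambda_1<\omega_1$ of [13], the factor $\Phi$ is needed only to resolve the gap. Afterwards the number of correct bits can be doubled in $O(n\log n)$ operations, without further Yule-Walker solves. For this we combine Newton's iteration for structured inverses [17] with a simultaneous update of the solution and the inverse, as in [7].

**Theorem 8:** *Let $T$ be as in Theorem 7, with unit diagonal and $\gamma:=\omega_1-\lambda_1>0$. Put $\beta:=\log(2n/\gamma)$. For $b\ge2$, and without knowledge of $\gamma$, one can approximate $\lambda_1$ with absolute error at most $2^{-b}$ in*
$$O\big(n\log^2n\cdot\Phi(\min\{n,\beta\})^{3/2}\log\beta+n\log n\cdot\log b\big)$$
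*operations.*

**Proof:** Put $\Lambda:=2n/\gamma\ge4$. We write $\lesssim$ for an inequality up to a factor $\Lambda^{O(1)}$ with an absolute exponent, and we use spectral norms.

Let $M(\mu):=T_{n-1}-\mu I$ have the generator $(G,J(\mu))$ obtained from (12), and let $X(\mu):=M(\mu)^{-1}G$. For an arbitrary $X$, define $W=W(X,\mu)$ by
$$\Delta(EWE)=(EX)J(\mu)(EX)^T .$$
By (13), $W(X(\mu),\mu)=M(\mu)^{-1}$. Consider the step
$$x:=\binom{1}{-Wt},\qquad\mu^+:=\frac{x^TTx}{x^Tx},\qquad X^+:=X+W\big(G-M(\mu^+)X\big).\tag{15}$$
By (11) it costs $O(n\log n)$ operations.

We have $\|T\|\le n$ and $\|G\|\lesssim1$, and (10) gives $\|\Delta^{-1}\|\le4n$. For $|\mu-\lambda_1|\le\gamma/2$ we have $\|M(\mu)^{-1}\|\le2/\gamma$, and therefore
$$\|X(\mu)-X(\lambda_1)\|\lesssim|\mu-\lambda_1|.\tag{16}$$

Let $e:=\max\{|\mu-\lambda_1|,\|X-X(\lambda_1)\|\}\le\gamma/2$, and let $e^+$ be the same quantity after the step. Then $\|W-M(\lambda_1)^{-1}\|\lesssim e$. So $x$ is within distance $\lesssim e$ of the eigenvector $\binom{1}{-M(\lambda_1)^{-1}t}$, and $0\le\mu^+-\lambda_1\lesssim e^2$.

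If $e$ is below a suitable fixed power of $1/\Lambda$, then (16) applies to $\mu^+$. In
$$X^+-X(\mu^+)=\big(I-WM(\mu^+)\big)\big(X-X(\mu^+)\big)$$
both factors then have norm $\lesssim e$. Hence there is an absolute integer $c\ge1$ such that $e\le\Lambda^{-c}$ implies $e^+\le\Lambda^ce^2$, and such that (16) holds with the factor $\Lambda^c$. Starting from $e\le\Lambda^{-c}/2$, we reach error $2^{-b}$ after $\lceil\log b\rceil$ steps (15).

To find such a starting point, take $\eta:=2^{-2^{2^i}}$ for $i=0,1,2,\dots$. For each $\eta$, use Theorem 6 to reduce the enclosure $(0,1]$ to one of width at most $\eta^{4c+1}$, with right endpoint $u$. Stop when $\eta\le1/(2n)$ and $\operatorname{ind}(u+\eta)=n-1$.

At that point $\gamma>\eta$, so $\Lambda\le\eta^{-2}$. The pair $(X(u),u)$, computed by Lemma 5, thus satisfies
$$e\le\Lambda^c\eta^{4c+1}\le\Lambda^{-c}/2 .$$

The search stops at the latest when $\eta\le1/\Lambda$, since then $u+\eta<\lambda_1+\gamma/n<\omega_1$. So the last run has $\log(1/\eta)\le\beta^2$. The factor $\log b$ in Theorem 6 grows geometrically from run to run, and the total cost is of the order of the bound for the last run. Since $6\sqrt2<9$, this is the first term of the stated bound. ∎

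## 7 Concluding remarks

In exact arithmetic, the minimum eigenvalue of every symmetric positive definite Toeplitz matrix can be computed with doubly exponential decay of the error, uniformly in the matrix and at almost linear amortized cost per step. Given an initial enclosure, Theorem 6 also covers indefinite Toeplitz matrices, the largest eigenvalue, and definite Toeplitz or Toeplitz-like pencils.

The factor $\log b$ cannot be avoided by a method that uses only finitely many rational constants. For the matrix $\operatorname{tridiag}(1,2,1)$ of order 3 we have $\lambda_1=2-\sqrt2$. After $N$ operations all denominators are at most $2^{O(2^N)}$, so Liouville's inequality forces $N\ge\log b-O(1)$.

The factor $\Phi$ comes from the overlap of the windows and from the doubling of the generator length in each projection. We do not know whether it can be replaced by a polylogarithmic factor. We have not analysed rounding errors or carried out numerical experiments, and we claim no advantage over [13] at ordinary machine precision.
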